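# Full-Likelihood Variable- and Dependence-Selection for Multivariate Failure Time Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the marginal Cox model for clustered, right censored failure times, with unspecified baseline hazards and a parametric copula for the dependence within clusters. We prove that the profile of the full nonparametric likelihood is nearly quadratic close to the true parameter and small away from it. With $n$ clusters, this holds for up to $n^{\varepsilon}$ parameters and outside an event of probability $\exp(-n^{\varepsilon})$, where $\varepsilon>0$ is a small constant. The copula density may be unbounded at the time origin, and the Gaussian, Student, Gumbel and Clayton families are covered. It follows that the nonparametric maximum likelihood estimator is semiparametrically efficient. It also follows that one penalized likelihood selects both the covariates and the copula family consistently. The number $d$ of covariates may grow faster than any power of $n$, and the nonzero coefficients may be as small as a large multiple of $(\log d/n)^{1/2}$. We assume bounded time-independent covariates, finite follow-up, and that one of finitely many candidate families contains the true copula at an interior point.

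*Key Words and Phrases:* Copula, marginal hazards model, nonparametric maximum likelihood, oracle property, profile likelihood, variable selection.

## 1 Introduction

An investigator who models several correlated failure times has two choices to make: which risk factors to retain, and how to describe the association among the outcomes. In the Framingham Heart Study, for example, heart disease and stroke are recorded on the same person, and participants come from the same families. The covariates determine the risk of each event. The association determines the risk of their joint occurrence, and it affects how precisely the covariate effects can be estimated. It is natural to want one criterion for both choices.

Cai, Fan, Li and Zhou (2005) addressed the first choice. They penalized the working independence likelihood of Wei, Lin and Weissfeld (1989) and proved an oracle property that holds whatever the dependence. Their oracle, however, also works under independence. It can be very inefficient, its likelihood ratios are not chi-square, and it gives no joint predictions. Weighted estimating equations recover some efficiency (Cai and Prentice, 1995; Gray and Li, 2002; Chen, Chen and Ying, 2010), but they supply no likelihood. Frailty models do supply one, and Fan and Li (2002) used it for variable selection. As Cai et al. point out, however, frailty models generally give up proportional marginal hazards.

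A copula retains the marginal hazard ratios and provides a full likelihood. Such models are commonly fitted in two stages, with the margins estimated under working independence (Shih and Louis, 1995; Glidden, 2000; Prenen, Braekers and Duchateau, 2017). Chen, Fan, Pouzo and Ying (2010) compared copula families on this basis. Efficient sieve estimation for uncensored data is due to Chen, Fan and Tsyrennikov (2006). Closest to our work, Li, Prentice and Lin (2008) studied efficient maximum likelihood estimation for the censored bivariate Gaussian copula, and Y.-H. Chen (2010) treated competing risks under an assumed copula.

The general theory of nonparametric maximum likelihood for censored data is due to Murphy (1995), Parner (1998), Murphy and van der Vaart (2000), Kosorok, Lee and Fine (2004) and Zeng and Lin (2007). It leaves two obstacles to model selection. First, its standard arguments need a likelihood that is smooth where the cumulative hazards vanish. The Gaussian, Student and Gumbel copula densities are singular at exactly that corner, and ending follow-up early does not avoid it. Second, the theory concerns one model of fixed dimension, whereas a search needs error bounds that hold for a very large number of models at once. Andresen and Spokoiny (2014) obtained finite sample expansions of profile likelihoods under abstract smoothness and moment conditions, but these are not known to hold for a likelihood with one parameter per observed failure.

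This paper overcomes both obstacles. We prove a quadratic expansion of the profile likelihood with a polynomially small error and an exponentially small exceptional probability. It holds in growing dimension, under conditions on the copula that involve only its uncensored distribution. We deduce that a penalized profile likelihood performs as well as an efficient estimator that is told the true covariates and the true family. The price, relative to Cai et al., is that one of the candidate families must be correct.

Section 2 defines the procedure and states the main results. Section 3 gives examples and discusses practical matters. Section 4 compares efficiency with the pseudo-partial likelihood, and Section 5 contains final remarks. Regularity conditions and proofs are in the Appendix.

## 2 Model Selection with a Penalized Profile Likelihood

Consider $n$ independent and identically distributed clusters. Each has $K$ failure times $T_1,\dots,T_K$ and covariates $X=(X_1,\dots,X_K)$, with $X_k\in\mathbb R^d$. The $k$th failure has a known type $j(k)\in\{1,\dots,J\}$, and
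$$P(T_k>t\mid X)=\exp\{-\Lambda_{j(k)}(t)e^{\beta^TX_k}\}.\tag{2.1}$$
This includes the mixed and the common baseline hazards models. True values carry the subscript $0$.

Each residual $V_k=\log\Lambda_{0j(k)}(T_k)+\beta_0^TX_k$ has survival function $\exp(-e^y)$. We assume that $V=(V_1,\dots,V_K)$ is independent of $X$, with joint survival function $F_0$. A *family* $\mathcal F=\{F_\alpha\}$ is a set of joint survival functions with these margins, indexed by a parameter $\alpha$ of dimension $q(\mathcal F)$. It is a copula family written on the log cumulative hazard scale.

### 2.1 Penalized Profile Likelihood

With censoring times $C_k$, we observe $X$, $Z_k=\min(T_k,C_k)$ and $\delta_k=1(T_k\le C_k)$. Define
$$f_\delta(y;\alpha)=\Big\{\prod_{k:\delta_k=1}(-\partial/\partial y_k)\Big\}F_\alpha(y),\qquad \psi_\delta=\log f_\delta .$$
Let each $\Lambda_j$ be a step function with positive jumps $\Lambda_j\{t\}$ at the observed failure times of type $j$ and no other jumps. For $\theta=(\beta,\alpha)$, the nonparametric log likelihood is
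$$\ell(\theta,\Lambda)=\sum_{i=1}^n\Big[\sum_{k:\delta_{ik}=1}\log\frac{\Lambda_{j(k)}\{Z_{ik}\}}{\Lambda_{j(k)}(Z_{ik})}+\psi_{\delta_i}(y_i;\alpha)\Big],\tag{2.2}$$
where $y_{ik}=\log\Lambda_{j(k)}(Z_{ik})+\beta^TX_{ik}$. Its profile is $pl(\theta)=\sup_\Lambda\ell(\theta,\Lambda)$. No bound or smoothing is imposed on the jumps. For the independence copula, $pl$ is the log pseudo-partial likelihood up to a constant.

A *model* is a pair $(S,\mathcal F)$, where $S\subset\{1,\dots,d\}$. In it, $\beta$ ranges over the vectors supported on $S$ in the set $\mathbb B$ of Condition D. We choose $(\widehat S,\widehat{\mathcal F})$ to maximize
$$\mathcal L(S,\mathcal F)=\max_\theta pl(\theta)-\kappa\{|S|+q(\mathcal F)\}\tag{2.3}$$
over all $S$ with $|S|\le s$ and a fixed finite list of families. The families need not be nested. The quantities $d$, $s$, $\kappa$ and $\beta_0$ may depend on $n$.

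### 2.2 Asymptotic Properties and Oracle Property of the Proposed Estimator

Let $S_0$ be the support of $\beta_0$, with $|S_0|\le s$. Call a family *correct* if $F_0=F_{\alpha_0}$ for an interior point $\alpha_0$. Call it *wrong* if none of its members agrees with $F_0$ on an orthant $\{y:\max_ky_k\le b\}$.

For a model with $S\supset S_0$ and a correct family, let $\tilde\ell$ be the efficient score for $\theta$ and let $\Gamma=E\tilde\ell\tilde\ell^T$. The number $pl(\theta_0)$ is the same in all such models. We write $|\cdot|$ for the Euclidean norm.

**Theorem 2.1** *Under Conditions A–D in the Appendix, there are constants $A\ge3$, $c>0$ and $\varepsilon>0$ such that the following holds for all large $n$. Put $x=n^\varepsilon$, and consider any model with $S\supset S_0$, $|S|\le2s$ and $p=|S|+q(\mathcal F)\le x$.*

*(a) Let $\mathcal F$ be correct. Then the eigenvalues of $\Gamma$ are at least $c$. There is a function $\xi$ of one cluster, with $E\xi=0$, $|\xi|\le n^{1/8}$ and $E|\xi-\tilde\ell|^2\le x^{-2}$, that has the following property. With probability at least $1-e^{-x}$, the maximum of (2.2) is attained, $U=n^{-1/2}\sum_i\xi_i$ satisfies $|U|\le x^2$, and*
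$$pl(\theta)-pl(\theta_0)\le x^A-cn|\theta-\theta_0|^2\quad\text{for all }\theta,\tag{2.4}$$
$$\big|pl(\theta_0+n^{-1/2}u)-pl(\theta_0)-u^TU+\tfrac12u^T\Gamma u\big|\le x^{-2}\quad\text{for }|u|\le x^A.\tag{2.5}$$

*(b) Let $\mathcal F$ be wrong. Then $\sup_\theta pl(\theta)\le pl(\theta_0)-cn$ with probability at least $1-e^{-x}$.*

The next result concerns estimation within one model.

**Theorem 2.2** *In the setting of Theorem 2.1(a), every maximizer $(\widehat\theta,\widehat\Lambda)$ of (2.2) satisfies*
$$\Big|\sqrt n(\widehat\theta-\theta_0)-\Gamma^{-1}n^{-1/2}\sum_i\tilde\ell_i\Big|=o_P(1).\tag{2.6}$$
*For any unit vectors $w_n$, $\sqrt n\,w_n^T\Gamma^{1/2}(\widehat\theta-\theta_0)\to N(0,1)$ in distribution. Twice the profile log likelihood ratio for $m$ independent true linear restrictions, with $m$ fixed, converges to $\chi^2_m$.*

*If the model and the distribution of a cluster do not vary with $n$, then $\sqrt n(\widehat\theta-\theta_0,\widehat\Lambda-\Lambda_0)$ converges weakly in $\mathbb R^p\times\ell^\infty[0,\tau]^J$ to a Gaussian limit, where $\tau$ is the end of follow-up. Both estimators are then semiparametrically efficient.*

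The exceptional probability in Theorem 2.1 is small enough to be summed over all candidate models. This gives the oracle property.

**Theorem 2.3** *Assume Conditions A–D. Suppose that every candidate family is correct or wrong, and that there is a unique correct family $\mathcal F_0$ of smallest dimension. Fix $\eta_0>0$, and suppose that*
$$\kappa\to\infty,\qquad\kappa\ge(1+\eta_0)\log d,\qquad s\kappa=o(n^\varepsilon).$$
*There is a constant $C_*$ such that, if $\min_{m\in S_0}|\beta_{0m}|\ge C_*(\kappa/n)^{1/2}$, then*
$$P\{(\widehat S,\widehat{\mathcal F})=(S_0,\mathcal F_0)\}\to1 .$$
*The selected estimator therefore has the efficient expansion (2.6) of the model $(S_0,\mathcal F_0)$.*

When $\kappa$ is proportional to $\log d$, the order of the signal condition cannot be improved. Indeed, the $d$ models with a single coefficient equal to $\mu$ are within Kullback–Leibler divergence $O(n\mu^2)$ of the null model. By Fano's inequality, they cannot be told apart consistently when $n\mu^2$ is a small multiple of $\log d$.

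**Standard error formula**

No sandwich correction is needed. As in Murphy and van der Vaart (2000), $\Gamma$ can be estimated by the negative second differences of $pl$ at $\widehat\theta$, with step $n^{-1/2}$ in each coordinate. By (2.5), the error in each entry is at most $4x^{-2}$. Since $p\le x$, the estimate is consistent in operator norm.

## 3 Computing Algorithm and Other Practical Considerations

**Selection of candidate families**

Conditions A and B allow the derivatives of the log density to grow polynomially on the log cumulative hazard scale. This admits singular behavior at the time origin.

**Proposition 3.1** *Let $K\ge2$. Each of the following families satisfies Condition A when its parameter is restricted to a compact convex set, and each of its members satisfies Condition B:*

1. *the Gaussian copulas with positive definite correlation matrix, including independence;*
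2. *the Student copulas with fixed degrees of freedom and positive definite correlation matrix;*
3. *the Gumbel family $F_\alpha(y)=\exp\{-(\sum_ke^{y_k/\alpha})^\alpha\}$, $0<\alpha<1$;*
4. *the Clayton family $F_\alpha(y)=\{\sum_k\exp(e^{y_k}/\alpha)-K+1\}^{-\alpha}$, $\alpha>0$.*

Linear correlation structures, such as one correlation within persons and another within families, are included. The Gumbel family arises from a positive stable frailty (Hougaard, 1986). Its conditional log hazard ratios are $\beta/\alpha$, so the selected variables have both a marginal and a conditional interpretation.

**Selection of tuning parameter**

The penalty requires no cross-validation. The choice $\kappa=\frac12\log n+(1+\eta_0)\log d$ is admissible when $s\log(nd)=o(n^\varepsilon)$. It is of the kind introduced by Foster and George (1994) and Chen and Chen (2008). For fixed $d$, the ordinary BIC is covered.

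**Computing algorithm**

The proof of Theorem 2.3 shows that the true model beats all its competitors simultaneously. The search may therefore be confined to a data-dependent list of sets of size at most $s$, provided that the list contains $S_0$ with probability tending to one.

1. Form such a list, for instance from the solution path of the penalized pseudo-partial likelihood.
2. For each set and each family, maximize (2.2) over $\theta$ and the logarithms of the jumps.
3. Report the pair with the largest value of (2.3).

The theorems concern the global maximum in step 2, where the objective is smooth but need not be concave.

## 4 Comparison with the Pseudo-partial Likelihood

The gain over working independence can be arbitrarily large. Take $K=2$, one covariate whose values $X_1,X_2$ are independent random signs, $\beta_0=0$, and censoring only at $\tau$. The pseudo-partial likelihood estimator has asymptotic variance $1/E(\delta_1+\delta_2)\ge1/2$.

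Write $\psi_k=\partial\psi_\delta/\partial y_k$. The full score $X_1\psi_1+X_2\psi_2$ is orthogonal to all nuisance scores. Hence $\widehat\beta$ has asymptotic variance $1/E(\psi_1^2+\psi_2^2)$. For the Gaussian copula with correlation $\varrho$, let $w_k$ be the normal score of $V_k$. When both failures are observed,
$$\psi_1=\frac{\varrho(w_2-\varrho w_1)}{1-\varrho^2}\,\frac{dw_1}{dV_1}+1-e^{V_1}.$$
Here $w_2-\varrho w_1$ is independent of $w_1$ and has variance $1-\varrho^2$. The asymptotic variance of $\widehat\beta$ is therefore $O(1-\varrho^2)$ as $\varrho\to1$.

## 5 Concluding Remarks

For copula models with Cox margins, the profile likelihood can be used like a parametric likelihood, both for inference and for a search over very many models.

The proof rests on two observations. First, moving the failure times to the quantiles of their mean measure turns (2.2), up to a controlled error, into the expected log likelihood of a proper continuous model. The Cox margins of that model then control all the jumps at once. Second, the information operator is invertible on $L^r$ for some $r>2$. This small gain in integrability replaces the bounded variation assumptions of the usual theory.

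The exponent $\varepsilon$ produced by the proof is small, and we have not determined its best value. We have not treated time-dependent covariates or boundary points of a family. If every candidate family is wrong, the full likelihood estimator of $\beta$ need not be consistent, and the pseudo-partial likelihood remains the safer choice.

## Appendix

The families, $K$, $F_0$ and $\Lambda_0$ are fixed. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $S$ and may change from line to line. Put
$$R_\delta(y)=1+\sum_ke^{y_k}+\sum_{k:\delta_k=1}|y_k|,$$
and write $R(y)$ when every $\delta_k=1$.

**Regularity conditions:**

(A) Each family has a compact convex parameter set. Each $F_\alpha$ has a positive density $f(y;\alpha)$ with $cR-C\le-\log f\le CR$. The derivatives of $\log f$ in $(y,\alpha)$ up to order three are continuous and bounded by $CR^C$. For every $b$ there is a $c_b>0$ with
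$$\sup_{\max_k y_k\le b}|F_\alpha(y)-F_{\alpha'}(y)|\ge c_b|\alpha-\alpha'|.$$

(B) $F_0$ belongs to a family satisfying (A). For every $b$ and $k$, its density $f_0$ satisfies
$$\sup_{t\le b}E\{|\partial_k\log f_0(V)|^3\mid V_k=t\}<\infty.$$

(C) Each $\Lambda_{0j}$ is finite, continuous and strictly increasing on $[0,\tau]$, with $\Lambda_{0j}(0)=0$. Given $X$, the censoring vector is independent of the failure times, lies in $[0,\tau]^K$, and equals $(\tau,\dots,\tau)$ with probability at least $c$. On $[0,\tau)$, $P(C_k\in dt\mid X)\le C\,d\Lambda_{0j(k)}(t)$.

(D) The entries of $X$ are bounded by $C$. The set $\mathbb B$ is compact and convex, contains the $\ell_1$ ball of radius $c$ about $\beta_0$, and satisfies $\sup_{\beta\in\mathbb B}|\beta^TX_k|\le C$. For all $a\in\mathbb R^J$ and all $b\in\mathbb R^d$ with at most $2s$ nonzero entries,
$$\sum_kE(b^TX_k+a_{j(k)})^2\ge c(|a|^2+|b|^2).$$

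**Conventions.** Fix a model as in Theorem 2.1 and discard the covariates outside $S$. The letter $L$ denotes a power $x^C$ whose exponent may change but does not depend on $\varepsilon$. Only finitely many such powers occur. We choose $\varepsilon$ last, so that all of them are below any prescribed positive power of $n$.

Each bound on the sample below fails with probability at most $n^Ce^{-x^2}$ and is used at most $n^C$ times. We work on the event that all of them hold, which has probability at least $1-e^{-x}$.

The likelihood is invariant under increasing transformations of time. We may thus assume that $\Lambda_{0j}(t)=t$ on $[0,\tau_j]$. We suppress the type index: $Z_k$ is a point of the interval for type $j(k)$, and sums, norms and integrals without limits extend over all types. Each $Z_k$ has a bounded density on $[0,\tau)$ and an atom at $\tau$.

When $\Lambda$ has a density $\lambda$, a cluster has density
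$$p_{\theta,\lambda}=f_\delta(y;\alpha)\prod_k\{\lambda(Z_k)/\Lambda(Z_k)\}^{\delta_k},\qquad y_k=\log\Lambda(Z_k)+\beta^TX_k .$$
The dominating measure integrates the uncensored coordinates over $[0,C_k]$ with respect to Lebesgue measure, averages over the covariates and censoring times, and sums over $\delta$. Put $p_0=p_{\theta_0,1}$ and $H^2=\int(\sqrt{p_{\theta,\lambda}}-\sqrt{p_0})^2$.

Write $\psi_k=\partial\psi_\delta/\partial y_k$ and $\psi_\theta=(\sum_k\psi_kX_k,\ \partial\psi_\delta/\partial\alpha)$. Let $y^0$ be the value of $y$ at the true parameter, and let $R_0=R_\delta(y^0)$. Since $R_0\le C+\sum_k|V_k|$, it has an exponential tail, and $R_0\le x^3$ for all clusters in the sample.

**Lemma A.1** *Allow censored coordinates of $y$ to equal $-\infty$.*

*(i) We have $cR_\delta-C\le-\psi_\delta\le CR_\delta$, and the derivatives of $\psi_\delta$ up to order three are bounded by $CR_\delta^C$.*

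*(ii) Moving coordinates of $y$ within $[-\infty,-t]$, $t>0$, changes $f_\delta$ by at most $Ce^{-ct}$.*

*(iii) At the true parameter, $E(|\psi_k|^3\mid Z_k)\le C$.*

*Proof.* The function $f_\delta$ is the integral of $f$ over $(y_k,\infty)$ in each censored coordinate. Integrating $f\le Ce^{-cR}$ gives $f_\delta\le Ce^{-cR_\delta}$ and part (ii). Integrating $f\ge e^{-CR}$ over the intervals $[y_k\vee0,(y_k\vee0)+1]$ gives $f_\delta\ge e^{-CR_\delta}$.

After translating the variables of integration, a derivative of $f_\delta$ is the integral of the same derivative of $f$, which is bounded by $CR^Cf$. Split this integral according to whether $R\le t$. The result is at most $Ct^Cf_\delta+Ce^{-ct}$. Taking $t$ to be a large multiple of $R_\delta$ proves (i).

The same formula shows that $\psi_k$ is the conditional expectation of $\partial_k\log f_0(V)$ given the observed cluster. Conditioning on $(Z_k,\delta_k,X)$ amounts to conditioning $V$ on $V_k=t$ or on $V_k>t$, with $t\le C$. Part (iii) follows from Jensen's inequality, using Condition B in the first case and the finite unconditional moment in the second. ∎

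**Lemma A.2** *There is a constant $b$ such that, for any family and any $(\theta,\lambda)$,*
$$|\beta-\beta_0|+\sup_{\max_k y_k\le b}|F_\alpha(y)-F_0(y)|\le CH,\qquad\|\sqrt\lambda-1\|_2^2\le C(1+\|\lambda\|_1)H^2 .$$
*Thus $|\theta-\theta_0|\le CH$ in a correct family, and $H\ge c$ in a wrong one.*

*Proof.* The bounds are trivial unless $H$ is below a small constant, so assume that it is. Let $H(X)$ be the Hellinger distance given $X$, so that $EH(X)^2=H^2$. Put $\zeta=e^{\beta^TX_k}$ and $\zeta_0=e^{\beta_0^TX_k}$. Comparing the conditional probabilities of $\{Z_k\ge t\}$ gives
$$\sup_t|e^{-\zeta\Lambda(t)}-e^{-\zeta_0t}|\le CH(X).$$
Choosing an $X$ with $H(X)\le H$ shows that $c\le\Lambda(\tau)\le C$. Hence, for almost every $X$,
$$\sup_t|\zeta\Lambda(t)-\zeta_0t|\le CH(X).\tag{A.1}$$
Take logarithms at $t=\tau$ and apply Condition D. This bounds $|\beta-\beta_0|$ and $|\Lambda(\tau)-\tau|$ by $CH$. Then (A.1) gives $E(\zeta-\zeta_0)^2\le CH^2$ and $\sup_t|\Lambda(t)-t|\le CH$.

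The conditional densities of an observed failure in coordinate $k$ satisfy
$$E\int_0^\tau\{(\lambda\zeta e^{-\zeta\Lambda})^{1/2}-(\zeta_0e^{-\zeta_0t})^{1/2}\}^2dt\le CH^2.$$
With the preceding bounds, this yields $\|\sqrt\lambda-1\|_2\le CH$.

Choose $b$ so that $t_k=\exp(y_k-\beta_0^TX_k)<\tau$ whenever $y_k\le b$. Put $y_k'=\log\Lambda(t_k)+\beta^TX_k$. The event $\{Z_k>t_k\text{ for all }k\}$ shows that $|F_\alpha(y')-F_0(y)|\le CH(X)$. The form of the margins and (A.1) give
$$|F_\alpha(y')-F_\alpha(y)|\le\sum_k|e^{y_k'}-e^{y_k}|\le CH(X).$$
Take expectations. The last assertion follows from Condition A and compactness. ∎

In a correct family, the score in the direction $(\theta_0+\eta v,\ \lambda=1+\eta h)$ is
$$\mathcal S(v,h)=v^T\psi_\theta+\mathcal Bh,\qquad\mathcal Bh=\sum_k\Big\{\delta_kh(Z_k)+\frac{\psi_k-\delta_k}{Z_k}\int_0^{Z_k}h\Big\}.$$
Let $\mathcal I=\mathcal S^*\mathcal S$ be the information operator on $\mathbb R^p\times L^2$.

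**Lemma A.3** *We have $E\mathcal S(v,h)^2\ge c(|v|^2+\|h\|_2^2)$. There is a constant $r\in(2,3]$ such that $\mathcal I(v,h)=(b,g)$ implies $\|h\|_r\le C(\|g\|_r+\sqrt p\,|v|)$.*

*Proof.* By Hardy's inequality and Lemma A.1(iii), $\mathcal B$ is bounded from $L^r$ to $L^r(P)$ for $3/2\le r\le3$. By duality, $\mathcal B^*$ is bounded in the same range.

Let $h$ be bounded. Along the path, $y$ moves by $O(\eta)$. For small $\eta$, the density is at most $Ce^{-cR_0}\prod_kZ_k^{-\delta_k}$, and the first two derivatives of its logarithm are $O(R_0^C)$. The products of these bounds are integrable, because $e^{-cR_0}\le C\prod_kZ_k^{c\delta_k}$. We may therefore differentiate under the integral, and $H^2/\eta^2\to E\mathcal S(v,h)^2/4$. Lemma A.2 gives the first assertion, which extends to all $h\in L^2$ by continuity.

We now use the interpolation argument of Meyers (1963). For a small constant $\eta>0$, the operator $\mathrm{Id}-\eta\mathcal B^*\mathcal B$ has norm at most $1-c$ on $L^2$ and at most $C$ on $L^3$. By the Riesz–Thorin theorem, its norm on $L^r$ is at most $1-c/2$ for some $r>2$. The Neumann series then inverts $\mathcal B^*\mathcal B$ on $L^r$. Apply this to the equation $\mathcal B^*\mathcal Bh=g-\mathcal B^*(v^T\psi_\theta)$. ∎

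In particular, $v^T\tilde\ell=\mathcal S(v,h_v)$, where $h_v$ satisfies $\mathcal I(v,h_v)=(\Gamma v,0)$. The eigenvalues of $\Gamma$ are therefore at least $c$.

**A change of time scale.** Let $W$ be a fixed function of a cluster with $|W|\le LR_0^C$. Uniformly over intervals $I\subset[0,\tau)$,
$$\Big|\sum_iW_i1(Z_{ik}\in I)-nE\{W1(Z_k\in I)\}\Big|\le L(\sqrt{n|I|}+1).\tag{A.2}$$
To see this, truncate at $R_0\le x^3$ and apply Bernstein's inequality to the positive and negative parts of $W$, for endpoints on a grid of mesh $1/n$. Then use monotonicity. For intervals that include $\tau$, the bound is $L\sqrt n$. Taking $W=1$, and summing over dyadic intervals for the second bound, we get
$$\#\{i:Z_{ik}\in I\}\le L(n|I|+1)\ \text{ for }I\subset[0,\tau),\qquad\sum_{i,k}(1+nZ_{ik})^{-1}\le L.\tag{A.3}$$

For each type, let $\nu$ be the mean measure of the observed failures in one cluster. Its density $\nu'$ is Lipschitz and lies between $c$ and $C$. Let $t_1<\dots<t_N$ be the observed failure times, and let $N(t)$ count those in $[0,t]$. Define knots $u_l$ by $\nu[0,u_l]=(l/N)\,\nu[0,\tau]$, and put
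$$I_l=(u_{l-1},u_l],\qquad\tilde t=u_{N(t)},\qquad\sigma(t)=\sqrt{t/n}+1/n .$$
Then $\tilde\tau=\tau$, and (A.2) gives
$$|\tilde t-t|\le L\sigma(t),\qquad n\nu(I_l)=1+O(L/\sqrt n),\qquad n|I_l|\nu'(t_l)=1+O(L/\sqrt n).\tag{A.4}$$

With a step function $\Lambda$, associate the density $\lambda=\Lambda\{t_l\}/|I_l|$ on $I_l$ and its integral $\Lambda^c$. Thus $\Lambda(t)=\Lambda^c(\tilde t)$. From now on, $H$ refers to this $\lambda$, and $D=\|\sqrt\lambda-1\|_2$. For any interval $I$,
$$\int_I|\lambda-1|\le2D\sqrt{|I|}+D^2.\tag{A.5}$$
The reference step function $\Lambda_*(t)=\tilde t$ corresponds to $\lambda=1$.

In the spirit of Wong and Shen (1995), we truncate the log likelihood from below by setting $\psi^*_\delta=\log(f_\delta+e^{-x})$. Put
$$\Phi(w,\theta)=\psi_\delta^*\big((w_k+\beta^TX_k)_k;\alpha\big).$$
Since $f_\delta/(f_\delta+e^{-x})\le\min(1,Ce^{x-cR_\delta})$, Lemma A.1(i) bounds $\Phi$ and its first two derivatives by $L$ everywhere. By Lemma A.1(ii), replacing each $w_k$ by $w_k\vee(-x^2)$ changes $\Phi$ by at most $e^{-x}$.

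Let $a_0(t)=(\log t)\vee(-x^2)$. For continuous $e$ of bounded variation, define
$$\|e\|_*=|e(\tau)|+\int(\sqrt t+n^{-1/2})\,|de(t)|,\qquad G(z)=\Phi(a_0(z)+e(z),\theta)-\Phi(a_0(z),\theta_0).$$
Functions are applied to $z$ coordinatewise, and $G_i$ denotes $G$ with $(\delta_i,X_i)$ inserted.

**Lemma A.4** *Simultaneously for all $e$ and $\theta$,*
$$\Big|\sum_iG_i(\tilde Z_i)-nEG(Z)\Big|\le L\{1+\sqrt n(\|e\|_*+|\theta-\theta_0|)\}.$$

*Proof.* We first replace $\tilde Z_i$ by $Z_i$. The derivative bounds on $\Phi$ give
$$|G(\tilde Z)-G(Z)|\le L|e(\tilde Z)-e(Z)|+L|a_0(\tilde Z)-a_0(Z)|\,(|e(Z)|+|\theta-\theta_0|).$$
If $t$ lies between $Z_{ik}<\tau$ and $\tilde Z_{ik}$, then $|Z_{ik}-t|\le L\sigma(t)$. By (A.3), this happens for at most $L(\sqrt{nt}+1)$ observations. The first terms therefore sum to at most $L\sqrt n\|e\|_*$. For the second terms, note that
$$|a_0(\tilde t)-a_0(t)|\le\frac{L}{1+\sqrt{nt}},\qquad|e(t)|\le\frac{C\sqrt n\,\|e\|_*}{1+\sqrt{nt}}.\tag{A.6}$$
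The first bound follows from (A.4) when $t\ge L/n$, and from $|a_0|\le x^2$ otherwise. The Cauchy–Schwarz inequality and (A.3) now give the required bound.

It remains to bound $\sum_iG_i(Z_i)-nEG(Z)$ over the class $\|e\|_*+|\theta-\theta_0|\le\eta$. This class is separable and contains $G=0$. On it, $|G|\le L$, and $EG^2\le L\eta^2$ by (A.6).

Let $\varsigma$ denote independent random signs. Maurer's (2016) inequality states that, for $L$-Lipschitz functions $g_i$ of vectors $w_i$,
$$E\sup\sum_i\varsigma_ig_i(w_i)\le\sqrt2\,L\,E\sup\sum_{i,m}\varsigma_{im}w_{im}.$$
After symmetrization, apply it with $w_i=(e(Z_i),\theta-\theta_0)$. The coordinates of $\theta$ contribute at most $L\sqrt{np}\,\eta$. For the others,
$$\sum_i\varsigma_{ik}e(Z_{ik})=e(\tau)\sum_i\varsigma_{ik}-\int_0^\tau\sum_i\varsigma_{ik}1(Z_{ik}\le t)\,de(t).$$
By (A.2), with the signs adjoined to the data, the supremum of this expression has expectation at most $L\sqrt n\,\eta$.

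For functions bounded by $b$ with variance at most $v$, the supremum of the centered sum is at most $C(E\sup+\sqrt{nvt}+bt)$ with probability at least $1-e^{-t}$ (Bousquet, 2002). Take $t=x^2$ and let $\eta$ run through the dyadic values in $[n^{-1/2},n]$. Larger $\eta$ are covered by $|G|\le L$. ∎

**Lemma A.5** *For every $\theta$, the supremum defining $pl(\theta)$ is attained in a compact set of positive jumps that does not depend on $\theta$. In a correct family, every maximizer $\Lambda$ satisfies*
$$\ell(\theta,\Lambda)+\sum_i(\psi^*_{\delta_i}-\psi_{\delta_i})(y_i;\alpha)+\tfrac12nH^2\le\ell(\theta_0,\Lambda_*)+L.\tag{A.7}$$
*In a wrong family, $\ell(\theta,\Lambda)\le\ell(\theta_0,\Lambda_*)-cn$, where the right side uses $F_0$.*

*Proof. Step 1: crude bounds.* Put $\pi_l=\Lambda\{t_l\}/\Lambda(t_l)\le1$. At $\Lambda_*$ we have $\pi_l\ge c/n$ and $R_\delta\le C\log n$. Hence $\ell(\theta,\Lambda_*)\ge-Cn\log n$, and $\psi^*-\psi\le n^Ce^{-x}$ there. For any $\Lambda$,
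$$\ell(\theta,\Lambda)\le\sum_l\log\pi_l+Cn-c\sum_iR_{\delta_i}(y_i).$$
This proves the compactness assertion and shows that a maximizer has $\sum_iR_{\delta_i}(y_i)\le Cn\log n$. At least $cn$ clusters are censored at $\tau$ in every coordinate. Thus $\Lambda(\tau)\le C\log n$, and $D\le LH$ by Lemma A.2.

Multiplying $\Lambda$ by $e^\eta$ on $[t_l,\tau]$ changes no $\pi_{l'}$ with $l'\ne l$. Stationarity in $\eta$ gives $(1-\pi_l)/\pi_l\le\sum_{i,k}|\psi_k(y_i)|\le n^C$. Hence $\pi_l\ge n^{-C}$.

*Step 2: the jump terms.* Let $\rho(t)=t\lambda(t)/\Lambda^c(t)$. Then $\rho=1$ on $I_1$, and
$$n^{-C}\le\rho(t)\le\tau/(t-u_{l-1})\quad\text{on }I_l.\tag{A.8}$$
In particular, $\int_{I_l}|\log\rho|\le L/n$.

Put $t_*=\max(25D^2,u_1)$. For $t\ge t_*$, (A.5) gives $|\Lambda^c(t)-t|\le\min(t/2,3D\sqrt t)$. There we also have $\lambda\ge n^{-C}$, so that $|\log\lambda|\le L|\sqrt\lambda-1|$. Splitting the integral at $t_*$ gives
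$$\int|\log\rho|\le L(H+n^{-1/2}).$$

Let $\pi_l^*$ be the value of $\pi_l$ at $\Lambda_*$. For $t\in I_l$, monotonicity of $\Lambda^c$ gives
$$\log(\pi_l/\pi_l^*)\le\log\rho(t)+\log(u_l/t).$$
Average over $I_l$ with respect to $\nu$. The last term contributes $O(1/l)$. Summing and using (A.4), we obtain
$$\sum_l\log(\pi_l/\pi_l^*)\le nE\sum_k\delta_k\log\rho(Z_k)+L(1+\sqrt nH).\tag{A.9}$$
Here and below, $E$ refers to a new cluster, with $\theta$ and $\Lambda$ held fixed.

*Step 3: the remaining terms.* Let $e=\{(\log\Lambda^c)\vee(-x^2)\}-a_0$. Its supremum and total variation are at most $L$. Thus $[0,t_*]$ contributes at most $L(D+n^{-1/2})$ to $\|e\|_*$. For $t\ge t_*$,
$$\sqrt t\,|e'(t)|\le C\{|\lambda(t)-1|t^{-1/2}+D/t\}.$$
Use $|\lambda-1|\le2|\sqrt\lambda-1|+(\sqrt\lambda-1)^2$ and the Cauchy–Schwarz inequality. The integral of the right side is then at most $LD+CD^2/\sqrt{t_*}\le LD$. Also $|e(\tau)|\le LD$, whether or not $t_*\le\tau$. Hence
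$$\|e\|_*\le L(H+n^{-1/2}).$$
By Lemmas A.2 and A.4,
$$\sum_iG_i(\tilde Z_i)\le nEG(Z)+L(1+\sqrt nH).\tag{A.10}$$

*Step 4: the expectation.* With $y_k=\log\Lambda^c(Z_k)+\beta^TX_k$, put
$$Y=\sum_k\delta_k\log\rho(Z_k)+\psi_\delta^*(y;\alpha)-\psi_\delta(y^0;\alpha_0).$$
Since $\psi^*\ge\psi$, the two expectations in (A.9) and (A.10) add up to at most $EY+2e^{-x}$. Moreover,
$$e^{Y/2}\le(p_{\theta,\lambda}/p_0)^{1/2}+e^{-x/2}f_\delta(y^0;\alpha_0)^{-1/2}\prod_k\rho(Z_k)^{\delta_k/2}.$$
The first term has mean $1-H^2/2$. By Lemma A.1(i) and (A.8), the second has mean at most
$$Ce^{-x/2}\Big\{1+\int\rho(t)^{1/2}t^{c-1}dt\Big\}^K\le n^Ce^{-x/2}.$$
Therefore $EY\le2(Ee^{Y/2}-1)\le-H^2+1/n$. Adding (A.9) and (A.10), and using $L\sqrt nH\le nH^2/2+L^2$, proves (A.7).

For a wrong family, center $G$ at any fixed parameter of that family. The proof of Lemma A.4 does not use that the center is true, and its error is now at most $L\sqrt n$. It remains to treat $\Phi(a_0(\tilde Z_i),\cdot)$ at that center and at the true parameter. By (A.6), (A.3) and Hoeffding's inequality, each of these sums is within $L\sqrt n$ of $nE\Phi(a_0(Z),\cdot)$. Steps 1, 2 and 4 are unchanged. Thus $\ell(\theta,\Lambda)\le\ell(\theta_0,\Lambda_*)-nH^2+L\sqrt n$, and $H\ge c$. ∎

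Since $pl(\theta_0)\ge\ell(\theta_0,\Lambda_*)$, Lemmas A.2 and A.5 prove (2.4) for some $A\ge3$, and they prove Theorem 2.1(b). We now fix $A$ and take the family to be correct. Put $M=n^{1/10}$ and $\gamma=(r-2)/20$.

**Lemma A.6** *Fix $(v,h^\circ)$ with $|v|\le L$ and $\mathcal I(v,h^\circ)=(b^\circ,g^\circ)$, where $|g^\circ|\le1$. Let $h=h^\circ1(|h^\circ|\le M)$. Then $\|h-h^\circ\|_2\le Ln^{-\gamma}$. For all $|\theta-\theta_0|\le x^A/\sqrt n$ and all maximizers $\Lambda$ at $\theta$,*
$$v^T\frac{\partial\ell}{\partial\theta}(\theta,\Lambda)=\sum_i\mathcal S_i(v,h)-n(\theta-\theta_0)^Tb^\circ-n\int g^\circ\,d(\Lambda-\Lambda_0)+O(Ln^{1/2-\gamma}).\tag{A.11}$$

*Proof.* Lemma A.3 gives $\|h^\circ\|_r\le L$. The first assertion follows from $\|h-h^\circ\|_2^2\le M^{2-r}\|h^\circ\|_r^r$.

*Step 1: localization.* Apply Lemma A.4 with $e=0$. At the true parameter, $E\psi_\theta=0$ and $E(\psi^*-\psi)\le e^{-cx}$. Taylor's formula thus gives $EG\ge-L/n$. Hence
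$$\ell(\theta,\Lambda)\ge\ell(\theta,\Lambda_*)\ge\ell(\theta_0,\Lambda_*)-L.$$
By (A.7), Lemma A.1(i) and $\psi^*\ge-x$,
$$D\le L/\sqrt n,\qquad\max_iR_{\delta_i}(y_i)\le L.\tag{A.12}$$

*Step 2: linear functionals of $\Lambda$.* For a fixed bounded function $w$ and all intervals $I$,
$$\Big|\int_Iw\,d(\Lambda-\Lambda_0)\Big|\le L\|w\|_\infty\sigma(|I|),\tag{A.13}$$
$$\Big|\int w\,d(\Lambda-\Lambda_0)\Big|\le L\big(\|w\|_2/\sqrt n+\|w\|_\infty/n\big).\tag{A.14}$$
To prove these, write the integral over $I$ as
$$\sum_{t_l\in I}w(t_l)\int_{I_l}(\lambda-1)+\sum_{t_l\in I}w(t_l)\Big\{|I_l|-\frac1{n\nu'(t_l)}\Big\}+\Big\{\sum_{t_l\in I}\frac{w(t_l)}{n\nu'(t_l)}-\int_Iw\Big\}.$$
For (A.13), bound the three terms by (A.5), (A.4) and (A.2), respectively, using (A.3) and (A.12). For (A.14), Bernstein's inequality bounds the third term and gives $\sum_lw(t_l)^2\le L(n\|w\|_2^2+\|w\|_\infty^2)$. The first term is at most $2D\{\sum_lw(t_l)^2|I_l|\}^{1/2}+\|w\|_\infty D^2$. The second is handled by (A.4) and the Cauchy–Schwarz inequality.

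*Step 3: linearization.* Differentiate $\ell$ along the path with parameter $\theta+\eta v$ and jumps $\{1+\eta h(t_l)\}\Lambda\{t_l\}$. Since $\Lambda$ is a maximizer, the derivative at zero is the left side of (A.11). It is also the sum over clusters of
$$v^T\psi_\theta(y;\alpha)+\sum_k\Big[\delta_kh(Z_k)+\{\psi_k(y;\alpha)-\delta_k\}\frac{\int_0^{Z_k}h\,d\Lambda}{\Lambda(Z_k)}\Big],\tag{A.15}$$
where a term with $\Lambda(Z_k)=0$ is zero.

Put $\Delta_1=\Lambda-\Lambda_0$ and $\Delta_2(t)=M^{-1}\int_0^th\,d\Delta_1$. By (A.13), $|\Delta_m(t)|\le L\sigma(t)$. Choose a deterministic $z_n=L/n$ such that $|\Delta_m(t)|\le t/2$ for $t\ge z_n$. Expand (A.15) in the variables $\theta-\theta_0$ and $\Delta_m(Z_k)/Z_k$. The constant and linear terms are
$$\mathcal S(v,h)+M\Big\{W_0^T(\theta-\theta_0)+\sum_k\sum_{m=1}^2W_{km}\frac{\Delta_m(Z_k)}{Z_k}1(Z_k\ge z_n)\Big\},\tag{A.16}$$
where we have inserted a cutoff at $z_n$. The $W$'s are fixed functions of the cluster, bounded by $LR_0^C$.

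If all $Z_k\ge z_n$, the remainder is at most $ML\sum_k(nZ_k)^{-1}$. There are at most $L$ other clusters, and for each of them both (A.15) and (A.16) are $O(ML)$, by (A.12). The total error is therefore $O(ML)$, by (A.3).

*Step 4: averaging the linear terms.* We claim that the sum over clusters of the braces in (A.16) is within $Ln^{1/3}$ of $n$ times its expectation. The term in $W_0$ and the atoms at $\tau$ contribute $O(L)$ to the difference, by (A.2).

Divide $[z_n,\tau)$ into at most $L/\eta$ intervals $[t,(1+\eta)t)$, with $\eta=n^{-1/3}$. On each, replace $\Delta_m$ by $\Delta_m(t)$, in both the sum and the expectation. By (A.13) and (A.3), this costs at most
$$L(n\eta t+1)\sigma(\eta t)/t\le L(\sqrt n\,\eta^{3/2}+1)\le L.$$
By (A.2), the remaining centered sum on that interval is at most $L\sigma(t)(\sqrt{n\eta t}+1)/t\le L$. Summing over the intervals proves the claim.

By Fubini's theorem, the linear terms in (A.16) have expectation $M(EW_0)^T(\theta-\theta_0)+\int w_n\,d\Delta_1$, where
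$$w_n(t)=\sum_kE\big[\{MW_{k1}+h(t)W_{k2}\}Z_k^{-1}1(Z_k\ge t\vee z_n)\big].$$
The sum is over the coordinates of the same type as $t$.

*Step 5: identifying the expectation.* Define $w$ like $w_n$, but with $z_n$ replaced by zero. Splitting the expectation at $R_0=C(1+|\log t|)$ shows that $|w(t)|\le ML(1+|\log t|)^C$ and that $\|w_n\|_\infty\le ML$. Since $w_n=w$ on $[z_n,\tau]$, we get $\|w_n-w\|_2\le ML/\sqrt n$.

For absolutely continuous $\Lambda$, (A.15) is a score, and so has mean zero under $p_{\theta,\lambda}$. Differentiate this identity at the true parameter in a direction $(v',h')$ with $h'$ bounded. The domination established in Lemma A.3 permits this and gives
$$E\{\mathcal S(v,h)\mathcal S(v',h')\}+M(EW_0)^Tv'+\int wh'=0 .$$
Thus $(M\,EW_0,\,w)=-\mathcal I(v,h)$. The norm of $\mathcal I$ is at most $L$, so
$$|M\,EW_0+b^\circ|+\|w_n+g^\circ\|_2\le Ln^{-\gamma}.$$
Apply (A.14) to $w_n+g^\circ$. Since $Mn^{1/3}\le n^{1/2-\gamma}$, this proves (A.11). ∎

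**Proof of Theorem 2.1.** It remains to construct $\xi$ and prove (2.5). Apply Lemma A.6 to each coordinate vector $v$, with $h^\circ=h_v$. Then $b^\circ=\Gamma v$ and $g^\circ=0$. Define $v^T\xi$ to be $\mathcal S(v,h)1(R_0\le x^3)$ minus its mean, which is exponentially small. We have $|\xi|\le ML$ and $E|\xi-\tilde\ell|^2\le Ln^{-2\gamma}$. The coordinates of $\xi$ have bounded variance, so Bernstein's inequality gives $|U|\le x^2$. By (A.11),
$$\frac{\partial\ell}{\partial\theta}(\theta,\Lambda)=\sqrt n\,U-n\Gamma(\theta-\theta_0)+O(Ln^{1/2-\gamma}).$$

By the compactness in Lemma A.5, $pl$ is Lipschitz and attains its maximum. The function $\ell(\cdot,\Lambda)$ touches $pl$ from below at $\theta$. Along any segment, the derivative of $pl$ is therefore given almost everywhere by the last display. Integrating from $\theta_0$ proves (2.5) with error $Ln^{-\gamma}$.

Neither $\gamma$ nor the exponents in $L$ depend on $\varepsilon$. Choosing $\varepsilon$ small enough gives the stated bounds. ∎

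**Proof of Theorem 2.2.** By (2.4), $\widehat u=\sqrt n(\widehat\theta-\theta_0)$ satisfies $|\widehat u|\le Cx^{A/2}$. Also $|\Gamma^{-1}U|\le Cx^2$. Both points lie in the range of (2.5), which yields $|\widehat u-\Gamma^{-1}U|\le C/x$. Since $E|U-n^{-1/2}\sum_i\tilde\ell_i|^2\le x^{-2}$, we obtain (2.6).

The vector $\Gamma^{-1/2}\xi$ is bounded by $Cn^{1/8}$, and its covariance matrix is within $C/x$ of the identity in operator norm. Lindeberg's theorem gives the normal limit. Maximizing (2.5) with and without the restrictions gives the chi-square limit.

Now let the model be fixed. Put $(v_t,h_t^\circ)=\mathcal I^{-1}(0,1_{[0,t]})$ and $\varphi_t=\mathcal S(v_t,h_t^\circ)$. Let $\mathbb G_n(t)=n^{-1/2}\sum_i\varphi_{ti}$. At $(\widehat\theta,\widehat\Lambda)$, the left side of (A.11) vanishes. Apply it for $t$ on a grid of mesh of order $n^{-\gamma}$. Undoing the truncation of $h_t^\circ$ changes each normalized sum by a variable with second moment at most $Ln^{-2\gamma}$. Hence, uniformly on the grid,
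$$\sqrt n\{\widehat\Lambda(t)-t\}=\mathbb G_n(t)+o_P(1).$$
By (A.13), the left side varies by at most $Ln^{-\gamma/2}$ between grid points.

Lemma A.3 shows that $E|\varphi_t-\varphi_{t'}|^2$ and $E|\varphi_t-\varphi_{t'}|^r$ are at most $C|t-t'|$. Rosenthal's inequality then gives
$$E|\mathbb G_n(t)-\mathbb G_n(t')|^r\le C|t-t'|^{r/2}\quad\text{for }|t-t'|\ge1/n.$$
Since $r>2$, the linear interpolant of $\mathbb G_n$ on the grid is tight by Kolmogorov's criterion. The central limit theorem gives joint weak convergence.

Finally, $\varphi_t$ and $\Gamma^{-1}\tilde\ell$ lie in the range of $\mathcal S$. Their inner products with $\mathcal S(v,h)$ are $\int_0^th$ and $v$, respectively. They are orthogonal to the scores for the covariate and censoring distributions, because the likelihood factorizes. They are thus the efficient influence functions, and efficiency follows (van der Vaart, 1998, Lemma 25.23). ∎

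**Proof of Theorem 2.3.** Apply Theorem 2.1 to $(S\cup S_0,\mathcal F)$ for every candidate $(S,\mathcal F)$. The total exceptional probability is at most $C(d+1)^se^{-x}\to0$. Part (b) eliminates the wrong families, since all penalties are $o(n)$.

Let $pl_*$ be the maximum of $pl$ over $\beta$ supported on $S_0$, with the copula fixed at $F_0$. Then $pl_*\ge pl(\theta_0)$, and the maximum of $pl$ in the model $(S_0,\mathcal F_0)$ is at least $pl_*$.

Take a correct family of dimension $q$ and a candidate $S$. Put $s_+=|S\setminus S_0|$ and $s_-=|S_0\setminus S|$. In the model $(S\cup S_0,\mathcal F)$, write $u=(u_1,u_2)$, where $u_1$ holds the coordinates in $S\cap S_0$. Define
$$\Gamma_{2\cdot1}=\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12},\qquad Q=\Gamma_{2\cdot1}^{-1/2}(U_2-\Gamma_{21}\Gamma_{11}^{-1}U_1).$$
The vector $Q$ has dimension $s_++s_-+q$. It is a normalized sum of centered vectors bounded by $Cn^{1/8}$, with covariance within $C/x$ of the identity.

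Choose $\eta\in(0,1/3)$ with $(1-\eta)^3(1-3\eta)(1+\eta_0)>1$. Bernstein's inequality on an $\eta$-net of the unit sphere gives, for $t\le Cx$,
$$P(|Q|^2/2>t)\le(3/\eta)^{s_++s_-+q}\exp\{-(1-\eta)^3t\}.$$
There are at most $d^{s_++s_-}$ sets $S$ with given $(s_+,s_-)$. Since $\kappa\to\infty$ and $\kappa\ge(1+\eta_0)\log d$, with probability tending to one all candidates satisfy
$$|Q|^2/2\le(1-3\eta)\kappa(s_++s_-)+\eta\kappa/2.\tag{A.17}$$

Let $\theta=\theta_0+n^{-1/2}u$ belong to $(S,\mathcal F)$, and suppose first that $|u|\le x^A$. Put $w=\Gamma_{2\cdot1}^{1/2}u_2$. The signal condition gives $|w|^2\ge cC_*^2\kappa s_-$. Use (2.5) at $u$ and at $(\Gamma_{11}^{-1}U_1,0)$, where the profile likelihood is at most $pl_*$. Completing the square gives
$$pl(\theta)-pl_*\le\tfrac12|Q|^2-\tfrac12|w-Q|^2+2x^{-2}\le\tfrac{1+\eta}2|Q|^2-\tfrac\eta4|w|^2+2x^{-2}.$$
For $C_*$ large enough, (A.17) now yields
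$$pl(\theta)-pl_*\le\kappa\{(1-2\eta)s_+-2s_-+\eta\}+2x^{-2}.$$
If $|u|>x^A$, the same inequality follows from (2.4). Subtracting the penalties, we obtain
$$\mathcal L(S,\mathcal F)-\mathcal L(S_0,\mathcal F_0)\le-\kappa\{2\eta s_++s_-+q-q(\mathcal F_0)-\eta\}+2x^{-2}.$$
This is negative unless $S=S_0$ and $\mathcal F=\mathcal F_0$. ∎

**Proof of Proposition 3.1.** Write $\bar y=\max_ky_k$.

*Gaussian and Student families.* Let $w_k$ be the normal score of $y_k$ in the Gaussian case, and the inverse hyperbolic sine of its $t$ score in the Student case. Let $\phi$ be the joint density of $w$, and let $\phi_1$ and $\bar\Phi_1$ be its marginal density and survival function. Then
$$f(y)=\frac{\phi(w)}{\prod_kg(w_k)},\qquad g=\frac{dy}{dw}=\frac{\phi_1}{\bar\Phi_1|\log\bar\Phi_1|},\qquad(\log g)'=(\log\phi_1)'+\frac{\phi_1}{\bar\Phi_1}-g .$$
The usual tail estimates give $g\asymp1/(1+w)$ for $w\ge0$. For $w\le0$, they give $g\asymp1+|w|$ in the Gaussian case and $g\asymp1$ in the Student case. Differentiating the last identity repeatedly shows that the derivatives of $\log g$ are polynomially bounded.

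In the Gaussian case, $R\asymp1+|w|^2$, and $-\log\phi$ is a positive definite quadratic form plus a constant. This gives the density bounds in Condition A. For $y_k\le b$, we have $|\partial_k\log f|\le C(1+|w|)/(1+|w_k|)$, whose conditional third moment given $w_k$ is bounded.

In the Student case with $m$ degrees of freedom, $R\asymp1+|w|$ and
$$-\log\phi=(m+K)\max_k|w_k|-\sum_k|w_k|+O(1).$$
All derivatives of $\log\phi$ are bounded. The density bounds follow, and $\partial_k\log f$ is bounded for $y_k\le b$.

*Gumbel family.* Put $v=(\sum_ke^{y_k/\alpha})^\alpha\asymp e^{\bar y}$. Then
$$f=\alpha^{-K}e^{-v}P_K(v)\prod_k(e^{y_k}/v)^{1/\alpha},$$
where $P_0=1$ and $P_{m+1}=(m+\alpha v)P_m-\alpha vP_m'$. The polynomial $P_K$ has no constant term, and its other coefficients are positive and smooth in $\alpha\in(0,1)$. Hence
$$-\log f=\alpha^{-1}\sum_k(\bar y-y_k)+v-\log P_K(v)+O(1),$$
which lies between $cR-C$ and $CR$. The derivatives of $\log P_K$ in $(\log v,\alpha)$ are bounded, and those of $\log v$ in $(y,\alpha)$ are polynomially bounded in $|y|$. This gives the derivative bounds.

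Also $|\partial_k\log f|\le C(1+v)$. On $\{\bar y<0\}$ we have $v\le K$. On $\{\bar y\ge0\}$, the conditional density given $V_k=y_k\le b$ is at most $C\exp(\sum_{l\ne k}y_l-v/2)$. Condition B follows.

*Clayton family.* Put $B=\sum_k\exp(e^{y_k}/\alpha)-K+1\asymp\exp(e^{\bar y}/\alpha)$. Up to a smooth function of $\alpha$,
$$\log f=\sum_k(y_k+e^{y_k}/\alpha)-(\alpha+K)\log B.$$
The density bounds follow directly, and $|\partial_k\log f|\le C(1+e^{y_k})$.

*Identifiability.* For the last requirement in Condition A, it suffices that each bivariate margin, evaluated at $(b,b)$, has a nonvanishing derivative in its parameter. In the Gaussian case, the derivative in the correlation is the bivariate normal density. In the Student case, it is a mixture of such densities. The Gumbel margin is $\exp(-2^\alpha e^b)$. The Clayton margin is $\exp\{-e^b\,t^{-1}\log(2e^t-1)\}$ with $t=e^b/\alpha$, and $\log(2e^t-1)$ is strictly concave and vanishes at zero. ∎
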